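\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\toD}{\xrightarrow{D}}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\cN}{\mathcal N(0,1)}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}

\title{Testing independence in high dimensions with missing data:\\ arbitrary patterns and sharp conditions for normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the pairwise Kendall-based test of total independence for incomplete high-dimensional data. Its asymptotic normality is known when entries are missing completely at random, independently of each other, and are observed with probabilities bounded away from zero. We give a necessary and sufficient condition for normality under an arbitrary missingness pattern. For independent response indicators we determine exactly which observation probabilities are admissible: with $n$ observations, $d$ variables and a common probability $q$, the limit is normal if and only if $n$, $d$ and $dn^2q^4$ all diverge. We also bound the approximation error. Finally, we prove normality under sequential missing at random mechanisms, and show that it can fail under general ones.

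\medskip\noindent\textbf{Keywords:} high-dimensional data, missingness pattern, total independence, Kendall's $\tau$, four-cycles, MAR
\end{abstract}

\section{Introduction}

Data sets with as many variables as observations, or more, are routine in genetics, finance and survey research, and they are seldom complete. The gaps tend to be structured: an instrument fails for a whole batch, a participant leaves a study, or a questionnaire is split among respondents. Sometimes only a small fraction of the table is recorded. A test intended for such data has to be calibrated under patterns of this kind.

Let $\mathbf X=(X_1,\dots,X_d)$ have continuous marginals, and let $\mathbf R\in\{0,1\}^d$ mark its observed coordinates, with $q_k=ER_k$. In the terminology of \cite{LR}, the data are \emph{missing completely at random} (MCAR) if $\mathbf R$ is independent of $\mathbf X$, and \emph{missing at random} (MAR) if $P(\mathbf R=\mathbf r\mid\mathbf X)$ depends only on the coordinates observed under $\mathbf r$. From $n$ incompletely observed independent copies of $\mathbf X$ we wish to test
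\[
H_0:\ X_1,\dots,X_d\text{ are mutually independent.}
\]

For complete data, Schott \cite{Schott} used the sum of squared Pearson correlations. Rank versions, including those based on Kendall's $\tau$, were shown to be asymptotically normal as $n,d\to\infty$ in \cite{LD,Mao}. For fixed $n$ one expects a weighted sum of chi-square variables instead, as Frees \cite{Frees} found for Spearman's coefficient.

The closest work is that of Cupari\'c, Milo\v sevi\'c and Radojevi\'c \cite{CMR}, who introduced a statistic $\widehat T_{nd}$ built from all available pairwise comparisons. Their Theorem~2.1 states that, under $H_0$, the standardized $\widehat T_{nd}$ is asymptotically normal as $n,d\to\infty$. It assumes MCAR, mutually independent response indicators, and $q_k\ge q_{\min}>0$. They leave the theory under MAR as an open direction. In the related problem of testing high-dimensional means, Yadav \cite{Yadav} standardizes by the conditional variance given the missingness pattern, assuming that every two variables are jointly observed in a fixed fraction of the sample.

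We keep the statistic of \cite{CMR}, standardize it conditionally as well, and obtain the following results.
\begin{itemize}
\item Theorem~\ref{thm:mask} characterizes the missingness patterns under which the statistic is asymptotically normal. Nothing is assumed about $n$, $d$ or the pattern.
\item Theorem~\ref{thm:iid} replaces the assumption $q_k\ge q_{\min}$ of \cite{CMR} by a necessary and sufficient condition, for the original standardization.
\item Theorem~\ref{thm:rate} bounds the Wasserstein error. The bound is $O(1/n+1/d)$ for every pattern with a fixed positive fraction of observed entries, and neither term can be improved.
\item Theorem~\ref{thm:mar} proves normality when the observation of a variable may depend on all preceding variables. This includes MAR dropout, and missingness driven by any number of fully observed variables.
\end{itemize}

General limit theorems for degenerate $U$-statistics \cite{deJong,DP,Dobler}, applied to the columns, require every column to have negligible influence. That is not necessary here, and the resulting error bounds in \cite{DP,Dobler} contain a term of order at least $d^{-1/2}$. Our criterion is modelled instead on the four-cycle condition for monochromatic edges in a randomly coloured graph \cite{BDM}, and we borrow from \cite{BFY} the idea of ordering the vertices before forming a martingale. The new difficulty is that the contribution of a cycle depends on how four sets of observed rows intersect, and has no evident sign. We identify the cycles that matter and prove that their contributions cannot cancel.

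Section~\ref{sec:stat} defines the statistic and states the first three theorems. Section~\ref{sec:mar} treats MAR mechanisms, and Section~\ref{sec:concl} concludes. The theorems are proved in the Appendix.

\section{Test statistics}\label{sec:stat}

Throughout, $n\ge4$ and $d\ge2$. All quantities may depend on a suppressed index, along which limits are taken. The letters $C,c$, and the constants implicit in $\asymp$, denote positive absolute constants unless a subscript shows otherwise. We write $(N)_j=N(N-1)\cdots(N-j+1)$.

\subsection{Pairwise approach}

We call the $n\times d$ matrix $\cR=(R_{ik})$ of response indicators the \emph{mask}. For $k\ne l$ put
\[
A_k=\{i:R_{ik}=1\},\qquad A_{kl}=A_k\cap A_l,\qquad N_{kl}=|A_{kl}|,\qquad N_*=\max_{k<l}N_{kl}.
\]
Let $f_k(i,j)=\sgn(X_{ik}-X_{jk})R_{ik}R_{jk}$. A \emph{matching} is a set $\mu=\{\{i,a\},\{j,b\}\}$ of two disjoint pairs of rows. Taking $i<a$ and $j<b$, define
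\[
F_k(\mu)=f_k(i,a)f_k(j,b),\qquad W_{kl}=\sum_\mu F_k(\mu)F_l(\mu),\qquad S=\sum_{k<l}W_{kl}.
\]
The statistic of \cite{CMR} is $\widehat T_{nd}=16S/(n)_4$. In this section we work under the following condition.
\begin{itemize}
\item[(E)] Given $\cR$, the observed parts of the $d$ columns are independent. Within each column the observed entries are distinct, and all their orderings are equally likely.
\end{itemize}
Under $H_0$, condition (E) holds whenever the mask is independent of the data, whatever the dependence within the mask. It also holds under self-masking, that is, when the rows are i.i.d.\ and the pairs $(X_k,R_k)$, $k\le d$, are independent.

For two independent complete columns of length $N$, the variance formula in \cite[Section~2.3]{CMR} says that $W_{kl}$ has variance
\begin{equation}\label{eq:v}
v(N)=\frac{11}{72}(N)_4+\frac{11}{150}(N)_5+\frac1{162}(N)_6 .
\end{equation}
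Thus $v(N)=0$ for $N\le3$, and $v(N)\asymp N^6$ for $N\ge4$. We set
\[
V=\sum_{k<l}v(N_{kl}),\qquad Z=S/\sqrt V .
\]
Under (E), $E(S\mid\cR)=0$ and $\Var(S\mid\cR)=V$; see Lemma~\ref{lem:basic}. Computing $Z$ requires no model for the mask.

\subsection{Asymptotic properties}

Let $\Gamma$ be the graph on the columns in which $k$ and $l$ are adjacent when $N_{kl}\ge4$. A \emph{cycle} is an ordered quadruple $(k_1,k_2,k_3,k_4)$ of distinct columns such that $k_1k_2$, $k_2k_3$, $k_3k_4$ and $k_4k_1$ are edges. Define
\[
\Theta=\#\bigl\{\text{cycles with }|A_{k_1}\cap A_{k_2}\cap A_{k_3}\cap A_{k_4}|\ge2\bigr\},\qquad
\Delta=\frac{N_*^6}{V}+\frac{\Theta}{V^2}.
\]
If $V=0$, we put $Z=0$ and $\Delta=\infty$.

\begin{theorem}\label{thm:mask}
Assume \textup{(E)}. For every sequence of deterministic masks,
\[
Z\toD\cN\quad\text{if and only if}\quad\Delta\to0 .
\]
For random masks, $\sup_x|P(Z\le x\mid\cR)-\Phi(x)|\toP0$ if and only if $\Delta\toP0$.
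\end{theorem}

For complete data with $d\ge4$ we have $\Delta\asymp d^{-2}+n^{-12}$, so the condition reduces to $n,d\to\infty$. In general, the overlaps $N_{kl}$ alone do not decide normality.

\begin{example}
Take $r\in\{1,2\}$ complete rows. For each pair of columns, add $4-r$ rows observed in these two columns only. In both cases $N_{kl}=4$ for all pairs, and $n\to\infty$ as $d\to\infty$. If $r=1$, then $\Theta=0$ and $Z$ is asymptotically normal. If $r=2$, then $\Theta=(d)_4\asymp V^2$ and normality fails.
\end{example}

We next return to the model and the standardization of \cite{CMR}. Put
\[
\lambda_{kl}=nq_kq_l,\qquad\lambda_*=\max_{k<l}\lambda_{kl},\qquad
D=\frac{\sum_{k<l}(\lambda_{kl}^4+\lambda_{kl}^6)}{1+\lambda_*^6}.
\]

\begin{theorem}\label{thm:iid}
Assume $H_0$. Let the $R_{ik}$ be mutually independent and independent of the data, with $ER_{ik}=q_k\in[0,1]$ and $\lambda_*>0$. Then
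\[
\frac{\widehat T_{nd}}{\sqrt{\Var(\widehat T_{nd})}}\toD\cN\quad\text{if and only if}\quad n\to\infty\text{ and }D\to\infty .
\]
In that case also $V/EV\toP1$ and $Z\toD\cN$.
\end{theorem}

If all $q_k\ge q_{\min}$, then $D\ge cq_{\min}^{12}d^2$, which recovers \cite[Theorem~2.1]{CMR}.

\begin{corollary}
If $q_1=\dots=q_d=q$, the convergence in Theorem~\ref{thm:iid} holds if and only if $n\to\infty$, $d\to\infty$ and $dn^2q^4\to\infty$.
\end{corollary}
\begin{proof}
Here $D\asymp d^2\min\{1,(nq^2)^4\}$.
\end{proof}

For $d=n$ the threshold is $q\gg n^{-3/4}$. The test is therefore valid even for $n^{-3/4}\ll q\ll n^{-1/2}$, where a typical pair of variables is never observed together.

To quantify the error, let $d_W(Y)$ be the supremum of $|Eg(Y)-\int g\,d\Phi|$ over $1$-Lipschitz functions $g$. Let $M$ be the $d\times d$ matrix with entries $N_{kl}^2$ on the edges of $\Gamma$ and zeros elsewhere, and let $\|M\|$ be its spectral norm.

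\begin{theorem}\label{thm:rate}
\begin{itemize}
\item[(i)] Under \textup{(E)}, for every deterministic mask with $V>0$,
\[
d_W(Z)\le C\,\frac{N_*^3+\|M\|}{\sqrt V}.
\]
If a fraction $\rho$ of the $nd$ entries is observed, then $d_W(Z)\le C\rho^{-6}(1/n+1/d)$.
\item[(ii)] In the setting of Theorem~\ref{thm:iid}, if all $q_k\ge q_{\min}>0$, then
\[
d_W\Bigl(\widehat T_{nd}\big/\sqrt{\Var(\widehat T_{nd})}\Bigr)\le Cq_{\min}^{-12}\Bigl(\frac1n+\frac1d\Bigr).
\]
\item[(iii)] For complete data under $H_0$, $\liminf_{n\to\infty}d_W(Z)\ge c/d$ for each $d$, and $\liminf_{d\to\infty}d_W(Z)\ge c/n$ for each $n$.
\end{itemize}
\end{theorem}

\section{Missing at random (MAR)}\label{sec:mar}

When the observation of one variable depends on the values of others, condition (E) usually fails, because conditioning on the mask makes the columns dependent or non-exchangeable. We replace (E) by a sequential condition.
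\begin{itemize}
\item[(S)] The rows $(\mathbf X_i,\mathbf R_i)$ are i.i.d. For some nonrandom ordering of the variables and every $k$, the conditional law of $X_k$ given $(R_l,R_lX_l)_{l<k}$ and $R_k=1$ is a nonrandom continuous law.
\end{itemize}
The ordering need not be known, since $Z$ does not depend on it. Under $H_0$, condition (S) holds if, for each $k$, the law of $(R_1,\dots,R_k)$ given $\mathbf X$ depends only on $X_1,\dots,X_{k-1}$. Indeed, $X_k$ is then independent of $(X_1,\dots,X_{k-1},R_1,\dots,R_k)$. This covers every monotone MAR mechanism, and every mechanism driven by a set of fully observed variables (list those first).

\begin{theorem}\label{thm:mar}
Assume \textup{(S)}, and let $d^{-1}\sum_kq_k$ be bounded away from zero. Then $Z\toD\cN$ as $n,d\to\infty$.
\end{theorem}

The next example shows that the choice of standardization matters.

\begin{example}
Under $H_0$, let $X_1$ be always observed. Given $\mathbf X$, observe the other variables independently with probability $\pi=\pi(X_1)$, whose law is fixed and has $E\pi>0$. The test of \cite{CMR} divides $S$ by $\hat\sigma$, where $\hat\sigma^2$ is obtained from $V$ on replacing $(N_{kl})_j$ by $(n)_j(\hat q_k\hat q_l)^j$, with $\hat q_k=|A_k|/n$. For $k,l\ge2$, both $E|\hat q_k-E\pi|$ and $E|N_{kl}/n-E\pi^2|$ are at most $n^{-1/2}$. Hence $V/\hat\sigma^2\toP r^6$, where $r=E\pi^2/(E\pi)^2$, and Theorem~\ref{thm:mar} gives
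\[
S/\hat\sigma\toD\mathcal N(0,r^6).
\]
That test is thus asymptotically oversized unless $\pi$ is constant. For a 1-to-9 mechanism with missingness rate $0.2$, let $\pi$ equal $0.96$ or $0.64$ with equal probabilities. Then $r=1.04$, and the nominal level $5\%$ becomes $1-\Phi(1.645/1.04^3)\approx7.2\%$. This agrees in direction with \cite[Table~7]{CMR}, where the sizes for $(n,d)=(40,128)$ are $5.5$--$5.9\%$ under MAR and $3.7$--$4.2\%$ under MCAR. The test based on $Z$ has limiting size $5\%$.
\end{example}

Condition (S) cannot be replaced by MAR alone.

\begin{example}
Let $X_1,X_2$ be independent and uniform on $[-1,1]$. Observe one of them, chosen by a fair coin, and observe the other exactly when the first is positive. This is a randomized monotone mechanism in the sense of \cite{RG}. It is MAR, with $q_1=q_2=3/4$, and both variables are observed with conditional probability $(1_{\{X_1>0\}}+1_{\{X_2>0\}})/2$. Since $E[\sgn(X_{1k}-X_{2k})1_{\{X_{1k}>0\}}]=1/4$, we get
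\[
Ef_1(1,2)f_2(1,2)=-\frac1{32},\qquad EW_{12}=\frac3{1024}\binom n4 .
\]
Now take $d/2$ independent blocks of this kind, so that $H_0$ and MAR hold. The within-block part of $S$ has mean of order $dn^4$ and variance $O(dn^8)$. As the rows are i.i.d., $EF_k(\mu)=0$, and $EF_k(\mu)F_k(\nu)=0$ when $\mu,\nu$ share at most one row. So the contributions of different pairs of blocks are centered and orthogonal, each with variance $O(n^6)$. Since $V\le Cd^2n^6$, it follows that $Z\toP\infty$ as $n,d\to\infty$.
\end{example}

\section{Conclusion}\label{sec:concl}

When the mask is independent of the data, the normal calibration of the pairwise Kendall test can fail in exactly two ways. One pair of variables may carry a non-negligible share of the variance, or too many cycles of variables may share two observations. With conditional standardization the test also remains valid under sequential MAR mechanisms, while unrestricted MAR calls for a different statistic. Our results concern the null distribution only, and we report no new simulations. The power of the test under sparse masks remains to be studied.

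\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}\setcounter{theorem}{0}

We use two standard facts about martingale differences $Y_l$ with respect to a filtration $(\cF_l)$ \cite[Theorem~2.10 and Corollary~3.1]{HH}. First, by the Burkholder and Minkowski inequalities,
\begin{equation}\label{eq:burk}
\Bigl\|\sum_lY_l\Bigr\|_p^2\le C_p\sum_l\|Y_l\|_p^2,\qquad p\ge2 .
\end{equation}
Second, for nonrandom $\sigma>0$, we have $\sum_lY_l/\sigma\toD\cN$ provided that
\begin{equation}\label{eq:mclt}
\sigma^{-4}\sum_lEY_l^4\to0\qquad\text{and}\qquad\sigma^{-2}\sum_lE(Y_l^2\mid\cF_{l-1})\toP1 .
\end{equation}
We also use $|\tr(ba^r)|\le\|b\|_F\|a\|_F^r$ for square matrices and $r\ge1$, where $\|\cdot\|_F$ is the Frobenius norm.

Let $\kappa(\mu,\nu)=EF_k(\mu)F_k(\nu)$ for a complete i.i.d.\ continuous column. The expectation of a product of signs vanishes if one of the pairs involved is disjoint from all the others. In particular, $\kappa(\mu,\nu)=0$ unless $\mu$ and $\nu$ share at least two rows.

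Unless stated otherwise, the mask is fixed and (E) holds. Only the orderings matter, so we take all $X_{ik}$ independent and uniform on $[-1,1]$. We denote column $k$ by $X_{\cdot k}$ and put
\[
v_{kl}=v(N_{kl}),\quad v_{kk}=0,\quad v_*=v(N_*),\quad a_{kl}=\sqrt{v_{kl}},\quad t_k=\sum_lv_{kl}.
\]
Then $\|a\|_F^2=\sum_kt_k=2V$. Moreover, $\Gamma$ has at most $V$ edges, and $N_*^6\le CV$ if $V>0$.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] $W_{kl}$ has mean zero and variance $v_{kl}$. It is independent of $X_{\cdot k}$, and it is independent of $X_{\cdot l}$. The variables $W_{kl}$, $k<l$, are pairwise independent, and those with a common index are mutually independent.
\item[(ii)] For every set $\mathcal E$ of pairs and $p\ge2$, $\|\sum_{e\in\mathcal E}W_e\|_p^2\le C_p\sum_{e\in\mathcal E}v_e$.
\item[(iii)] $|E[W_{kl}\,\psi(X_{\cdot k})\psi'(X_{\cdot l})]|\le CN_{kl}^2\|\psi\|_2\|\psi'\|_2$ for square integrable $\psi,\psi'$.
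\item[(iv)] For a fixed number of complete columns of length $N\to\infty$, the variables $W_{kl}/N^3$, $k<l$, converge jointly in law to $(\xi_{kl}^2-1)/18$, with independent standard normal $\xi_{kl}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) $W_{kl}$ depends only on the orderings of the two columns on $A_{kl}$, and is invariant under relabelling these rows. So its conditional law given either column depends only on $N_{kl}$. It is centered, with variance \eqref{eq:v}. Given $X_{\cdot k}$, the $W_{kl}$, $l\ne k$, are independent with fixed laws. Disjoint pairs involve independent columns.

(ii) Write $N=N_{kl}$. The variable $W_{kl}$ is the sum of a bounded symmetric kernel over the four-element subsets of $A_{kl}$, and this kernel has zero conditional mean given any one row. Hence only the Hoeffding components of orders $j=2,3,4$ are present. By $j$ applications of \eqref{eq:burk}, the $j$th has $L^p$ norm at most $C_pN^{4-j}N^{j/2}\le C_pN^3$. Thus $\|W_{kl}\|_p\le C_pa_{kl}$. Now group $\mathcal E$ by the larger index. The group sums are martingale differences, each with independent centered terms, so two more applications of \eqref{eq:burk} give the claim.

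(iii) Restricted to matchings within $A_{kl}$, the matrix $\kappa$ has absolute row sums, and hence spectral norm, at most $CN_{kl}^2$. By duality, $\sum_\mu|EF_k(\mu)\psi|^2\le CN_{kl}^2\|\psi\|_2^2$, with the sum over these matchings. The same holds for $l$ and $\psi'$, and the Cauchy--Schwarz inequality applies.

(iv) Put $g(i,j)=f_k(i,j)f_l(i,j)$ and $K_{kl}=\sum_{i<j}g(i,j)$. Then
\[
K_{kl}^2=\binom N2+2W_{kl}+\sum_{i,j,j'\text{ distinct}}g(i,j)g(i,j').
\]
The last sum is $N^3(1/9+o_P(1))$. The projections $E(g(1,2)\mid\mathbf X_1)=X_{1k}X_{1l}$ have variance $1/9$ and are uncorrelated for different pairs. By the central limit theorem for $U$-statistics \cite{Hoeffding}, the $K_{kl}/N^{3/2}$ converge jointly to $\xi_{kl}/3$.
\end{proof}

\begin{lemma}\label{lem:dominant}
Let the mask be random or deterministic, and assume \textup{(E)}. If $\sigma^2=EV\to\infty$ and $N_{12}^3/\sigma\toP b\in(0,\infty)$, then $S/\sigma$ does not converge in law to $\cN$.
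\end{lemma}

\begin{proof}
Let $\chi$ be the characteristic function of $b(\xi^2-1)/18$, with $\xi$ standard normal, and fix $u\in\mathbb R$. Consider deterministic masks first, and put $g(X_{\cdot1},X_{\cdot2})=e^{\mathrm iuW_{12}/\sigma}-\chi(u)$. For $|\psi|,|\psi'|\le1$, two applications of the Cauchy--Schwarz inequality give the usual box-norm bound
\[
|E[g\,\psi(X_{\cdot1})\psi'(X_{\cdot2})]|^4\le
E\bigl[g(X_{\cdot1},X_{\cdot2})\,\bar g(X'_{\cdot1},X_{\cdot2})\,\bar g(X_{\cdot1},X'_{\cdot2})\,g(X'_{\cdot1},X'_{\cdot2})\bigr],
\]
where $X'_{\cdot1},X'_{\cdot2}$ are independent copies. The right side tends to zero by Lemma~\ref{lem:basic}(iv), applied on $A_{12}$. Given the other columns, $e^{\mathrm iu(S-W_{12})/\sigma}$ has the form $\psi(X_{\cdot1})\psi'(X_{\cdot2})$. Therefore
\[
Ee^{\mathrm iuS/\sigma}-\chi(u)Ee^{\mathrm iu(S-W_{12})/\sigma}\to0 .
\]
The box-norm bound depends on the mask only through $N_{12}$, so this limit extends to random masks by bounded convergence.

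The variables $(S-W_{12})/\sigma$ are centered with variance at most one, hence tight. A normal limit for $S/\sigma$ would therefore have the law of $b(\xi^2-1)/18$ as a convolution factor. This contradicts Cram\'er's theorem that all convolution factors of a normal law are normal.
\end{proof}

For distinct columns define
\[
G_{klm}=E(W_{kl}W_{lm}\mid X_{\cdot k},X_{\cdot m}),\qquad
\gamma(k,l,m,l')=EW_{kl}W_{lm}W_{ml'}W_{l'k}=EG_{klm}G_{kl'm}.
\]
By Lemma~\ref{lem:basic}(i), $EG_{klm}^2\le v_{kl}v_{lm}$, and $G_{klm}$ has zero conditional mean given either of its two columns. It is the sum of $\kappa(\mu,\nu)F_k(\mu)F_m(\nu)$ over $\mu$ within $A_{kl}$ and $\nu$ within $A_{lm}$. Hence $\gamma$ vanishes unless its argument is a cycle in which every three columns share at least two rows. Conditioning on columns $k_3,k_4$ and using parts (i) and (iii) of the lemma, we obtain for every cycle
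\begin{equation}\label{eq:gamma}
|\gamma(k_1,k_2,k_3,k_4)|\le\frac{C}{N_{k_1k_2}}\,a_{k_1k_2}a_{k_2k_3}a_{k_3k_4}a_{k_4k_1}.
\end{equation}
Note that $\gamma$ is invariant under rotation of the cycle.

\begin{lemma}\label{lem:cycles}
If $V\to\infty$ and $\Theta=o(V^2)$, then $\sum|\gamma|=o(V^2)$, where the sum runs over all cycles.
\end{lemma}

\begin{proof}
Fix $K$. By \eqref{eq:gamma}, the cycles having an edge with $N_{kl}>K$ contribute at most $C\tr(a^4)/K\le CV^2/K$. On the others, $|\gamma|\le C_K$. Call a cycle \emph{linked} if $N_{kl}\le K$ on its four edges and every three of its columns share at least two rows. It suffices to show that, for each $K$, there are $o(V^2)$ linked cycles. Let $U$ be the set of vertices of degree greater than $V^{1/12}$ in $\Gamma$, so that $|U|\le2V^{11/12}$.

\emph{Linked cycles not contained in $U$.} We may discard those counted by $\Theta$ and, at the cost of a factor four, assume $k_2\notin U$. There are at most $2V^{13/12}$ choices of the path $(k_1,k_2,k_3)$. Since the four columns share at most one row, $A_{k_4}$ contains
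\[
\text{a row of }A_{k_1k_2}\setminus A_{k_3},\qquad\text{a row of }A_{k_2k_3}\setminus A_{k_1},\qquad\text{two rows of }A_{k_1k_3}.
\]
These four rows are distinct. Given the path, they can be chosen in at most $K^2N_*^2\le CK^2V^{1/3}$ ways. The columns observed on four given rows form a clique of $\Gamma$, so there are at most $C\sqrt V$ of them. Altogether we get at most $CK^2V^{23/12}$ cycles.

\emph{Linked cycles contained in $U$.} Fix $L\ge4$. At most $2\sqrt V/L$ vertices have degree greater than $L\sqrt V$, and they span at most $16V^2/L^4$ cycles. Up to a factor four, we may thus assume $\deg k_2\le L\sqrt V$. At most $CV/L^6$ pairs $(k_2,k_4)$ have $N_{k_2k_4}>L$, and each extends to at most $L^2V$ such cycles. This gives at most $CV^2/L^4$ cycles.

Finally, fix distinct $k_2,k_4\in U$ with $N_{k_2k_4}\le L$. Let $z$ be the number of their common neighbours $k\in U$ with $|A_k\cap A_{k_2k_4}|\ge2$. The pair extends to at most $z^2$ linked cycles in $U$. Assign to each such $k$ a pair of rows in $A_k\cap A_{k_2k_4}$, which divides these neighbours into at most $L^2$ classes. By the Cauchy--Schwarz inequality, $z^2\le L^2(z+\theta)$, where $\theta$ counts ordered pairs of distinct neighbours in the same class. Each of those pairs gives a cycle counted by $\Theta$. Summing over $(k_2,k_4)$, we have $\sum\theta\le\Theta$ and $\sum z\le2V|U|$. Hence $\sum z^2\le L^2(4V^{23/12}+\Theta)=o(V^2)$. As $L$ is arbitrary, the lemma follows.
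\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
Label the columns so that $t_1\ge t_2\ge\cdots$. Then $t_l\le2V/l$.

\emph{Sufficiency.} Let $\Delta\to0$, which forces $V\to\infty$. The variables $Y_l=\sum_{k<l}W_{kl}$ are martingale differences for the filtration $(\cF_l)$ generated by the columns. Their variances satisfy
\[
y_l=\sum_{k<l}v_{kl}\le\min\{lv_*,2V/l\}\le\sqrt{2v_*V},\qquad\sum_ly_l=V .
\]
So $\sum_ly_l^2=o(V^2)$, and $\sum_lEY_l^4=o(V^2)$ by Lemma~\ref{lem:basic}(ii). Next,
\[
\sum_lE(Y_l^2\mid\cF_{l-1})-V=2\sum_{k<m}\ \sum_{l>m}G_{klm}.
\]
The terms for different pairs $k<m$ are orthogonal. The second moment of the right side is therefore at most $4\sum_ly_l^2+4\sum|\gamma|$, which is $o(V^2)$ by Lemma~\ref{lem:cycles}. Thus \eqref{eq:mclt} holds with $\sigma^2=V$.

\emph{Necessity.} Let $Z\toD\cN$. Since $S$ is an integer, $V\to\infty$. Lemma~\ref{lem:dominant}, applied along subsequences to a pair attaining $N_*$, gives $N_*^6=o(V)$. We prove $\Theta=o(V^2)$ in three steps.

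\emph{Step 1: the signed sum over cycles is small.} By Lemma~\ref{lem:basic}(ii), $EZ^6$ is bounded, so $EZ^4\to3$. In the expansion of $ES^4$, a product has mean zero if some column occurs in only one factor. The remaining products correspond to a quadruple edge, two double edges, a triangle with one double edge, or a cycle. By H\"older's inequality and Lemma~\ref{lem:basic}(ii), the triangles contribute $O(\sqrt{v_*}\tr(a^3))$. Using pairwise independence for the double edges, we find
\[
ES^4=3V^2+O\bigl(v_*V+\sqrt{v_*}\,V^{3/2}\bigr)+3\sum\gamma .
\]
Hence $\sum\gamma=o(V^2)$.

\emph{Step 2: passage to a sum of squares.} Choose integers $h\to\infty$ with $h^2v_*=o(V)$, and put
\[
G_{km}=\sum_{l>h,\ l\ne k,m}G_{klm},\qquad Q=\sum_{k\ne m}EG_{km}^2 .
\]
By \eqref{eq:gamma}, the cycles with an edge inside $\{1,\dots,h\}$ contribute at most $Ch\sqrt{v_*}\,V^{3/2}=o(V^2)$ to $\sum|\gamma|$. The other cycles are exactly those with $k_2,k_4>h$ or $k_1,k_3>h$. Let $\Sigma_1$ be the sum of $\gamma$ over cycles with $k_2,k_4>h$, and $\Sigma_0$ the sum over cycles with all four indices above $h$. Inclusion--exclusion gives $\sum\gamma=2\Sigma_1-\Sigma_0+o(V^2)$. On expanding the squares,
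\[
Q\le\Sigma_1+\sum_{l>h}t_l^2\le\Sigma_1+4V^2/h,\qquad
\Sigma_0\le\sum_{k\ne m;\ k,m>h}EG_{km}^2\le Q .
\]
Thus $\sum\gamma\ge Q-o(V^2)$, and so $Q=o(V^2)$.

\emph{Step 3: a lower bound for $Q$.} For a pair of rows $I=\{i,j\}$ let $\eta_k^I=X_{ik}X_{jk}$. Then $EF_k(\mu)\eta_k^I=0$ unless $i$ and $j$ both occur in $\mu$, in different pairs. Consequently, $E(W_{kl}\eta^I_k\mid X_{\cdot l})$ vanishes if $I\not\subset A_{kl}$, and otherwise
\[
E(W_{kl}\eta_k^I\mid X_{\cdot l})=\frac19\sum_{r,s\in A_{kl}\setminus I,\ r\ne s}f_l(i,r)f_l(j,s).
\]
Two summands of this form, indexed by $(r,s)$ and $(r',s')$, have inner product
\[
\begin{cases}
1&\text{if }(r,s)=(r',s'),\\
1/3&\text{if }(r,s)=(s',r'),\text{ or exactly one of }r=r',\ s=s'\text{ holds},\\
2/15&\text{if exactly one of }r=s',\ s=r'\text{ holds},\\
1/9&\text{if }r,s,r',s'\text{ are distinct}.
\end{cases}
\]
These values follow from three identities for $X$ uniform on $[-1,1]$ and $x,y\in[-1,1]$:
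\[
E\sgn(x-X)=x,\quad E\sgn(x-X)\sgn(y-X)=1-|x-y|,\quad EX\sgn(X-x)=\tfrac12(1-x^2).
\]
All four values are at least $1/9$. Conditioning on $X_{\cdot l}$, we conclude that $EG_{klm}\eta_k^I\eta_m^I$ is always nonnegative, and is at least $3^{-6}$ when $kl,lm$ are edges and $I\subset A_{kl}\cap A_{lm}$.

For fixed $k\ne m$, the variables $\eta_k^I\eta_m^I$ are orthogonal, with norms at most one. Bessel's inequality yields
\[
Q\ge\sum_{k\ne m}\sum_I\bigl(EG_{km}\eta_k^I\eta_m^I\bigr)^2\ge3^{-12}\Theta',
\]
where $\Theta'$ is the number of cycles counted by $\Theta$ that have $k_2,k_4>h$. At most $8h^2V$ cycles have an edge inside $\{1,\dots,h\}$. Therefore $\Theta\le2\Theta'+8h^2V=o(V^2)$.

\emph{Random masks.} Both $\Delta$ and the conditional Kolmogorov distance are functions of the mask alone, and they tend to zero along the same sequences of masks. So for each $\varepsilon>0$ there is $\delta>0$ such that, if either is below $\delta$, the other is below $\varepsilon$. This proves the last assertion.
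\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
The standardized statistic is $S/\sigma$, where $\sigma^2=EV$. Since $E(N_{kl})_j=(n)_j(q_kq_l)^j$, we have $\sigma^2\asymp\sum_{k<l}(\lambda_{kl}^4+\lambda_{kl}^6)=D(1+\lambda_*^6)$. This includes $n=4,5$, where $\lambda_{kl}\le5$.

\emph{Sufficiency.} Let $n,D\to\infty$, so that $\sigma\to\infty$. From $v(N)^2\le C\sum_{j=4}^{12}(N)_j$ we get
\begin{equation}\label{eq:vsq}
\sum_{k<l}Ev_{kl}^2\le C\sum_{k<l}(\lambda_{kl}^4+\lambda_{kl}^{12})\le C\sigma^4/D .
\end{equation}
In particular, $v_*/\sigma^2\toP0$.

To bound $\Var V$, we treat $\sum_{k<l}(N_{kl})_j$ separately for $j=4,5,6$. The variances of its terms are covered by \eqref{eq:vsq}, and terms for disjoint pairs are independent. For distinct $k,l,m$, conditioning on $A_k$ gives
\[
\operatorname{Cov}\bigl((N_{kl})_j,(N_{km})_j\bigr)=q_l^jq_m^j\Var\bigl((|A_k|)_j\bigr)\le Cq_l^jq_m^j\sum_{r=1}^j(nq_k)^{2j-r}.
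\]
If $nq_k\ge\sqrt n$, this is at most $Cn^{-1/2}\lambda_{kl}^j\lambda_{km}^j$. Otherwise it is at most
\[
Cq_l^jq_m^j\,n^{j/2}(nq_k)^j=C(\lambda_{kl}\lambda_{lm}\lambda_{mk})^{j/2}.
\]
Summing, with the trace inequality in the second case, we obtain
\[
\Var V\le C\sigma^4\bigl(D^{-1}+n^{-1/2}+\sigma^{-1}\bigr).
\]
Hence $V/\sigma^2\toP1$.

For a pair of rows $I$, let $e_I$ be the number of edges $kl$ with $I\subset A_{kl}$. Then $\sum_Ie_I\le CV$, so
\[
\Theta\le4\sum_Ie_I^2\le CV\max_Ie_I .
\]
Fix an integer $p\ge2$ and split the rows into $p$ groups of nearly equal size. Let $V_g$ be the value of $V$ after group $g$ is deleted. Since $v(N)-v(N-1)\ge1$ for $N\ge4$, we have $\max_Ie_I\le\max_g(V-V_g)$. The variance bound applies to each reduced sample, so $V_g/EV_g\toP1$. Also $EV_g/\sigma^2\ge(1-1/p)^6-o(1)$. Therefore $\max_Ie_I\le(6/p+o_P(1))\sigma^2$. As $p$ is arbitrary, $\Delta\toP0$. Theorem~\ref{thm:mask} and Slutsky's lemma give both limits.

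\emph{Necessity.} Let $S/\sigma\toD\cN$. Since $S$ is an integer, $\sigma\to\infty$. If $D$ is bounded along a subsequence, then along a further one $\lambda_*^3/\sigma\to b\in(0,\infty)$. Relabel so that $\lambda_{12}=\lambda_*$. As $\lambda_*\to\infty$, we have $N_{12}/\lambda_*\toP1$, contradicting Lemma~\ref{lem:dominant}.

Suppose next that $n$ is constant along a subsequence. We have
\[
2S=\sum_\mu\Bigl(\sum_kF_k(\mu)\Bigr)^2-B\ge-B,\qquad B=3\sum_k\binom{|A_k|}4 .
\]
The terms of $B$ are independent, nonnegative and bounded, so its mean and variance are at most $C_nx$, where $x=\sum_kq_k^4$. Moreover, $x^2\le x+2\sum_{k<l}q_k^4q_l^4\le x+C\sigma^2$, so $x\le1+C\sigma$. By Chebyshev's inequality, $P(S/\sigma<-C_n')\to0$ for some constant $C_n'$. This excludes a normal limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) By Stein's method \cite[Lemma~2.4]{CGS}, it suffices to bound $|E\varphi'(Z)-EZ\varphi(Z)|$ when $\|\varphi'\|_\infty\le1$ and $\varphi'$ is $2$-Lipschitz. Put $w_e=W_e/\sqrt V$. Taylor's formula gives
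\begin{equation}\label{eq:stein}
|E\varphi'(Z)-EZ\varphi(Z)|\le E\Bigl|1-\sum_ew_e^2\Bigr|+\sum_eE|w_e|^3+\sum_e|Ew_e\varphi(Z-w_e)| .
\end{equation}
By pairwise independence, the first term is at most $(\sum_eEw_e^4)^{1/2}$. So by Lemma~\ref{lem:basic}(ii), the first two terms are at most $C\sqrt{v_*/V}$.

For an edge $e=kl$, write $Z-w_e=T+T_k+T_l$, where $T_k=\sum_{m\ne k,l}w_{km}$, $T_l$ is defined likewise, and $T$ involves neither column. Let $E'$ denote expectation given the other columns, and put $\psi_u(x)=1_{\{0<u\le x\}}-1_{\{x<u\le0\}}$. Then
\[
\varphi(T+T_k+T_l)-\varphi(T+T_k)-\varphi(T+T_l)+\varphi(T)=\iint\varphi''(T+u+u')\psi_u(T_k)\psi_{u'}(T_l)\,du\,du' .
\]
The last three terms on the left are orthogonal to $w_e$ under $E'$. By Markov's inequality,
\[
\int\bigl(E'\psi_u(T_k)^2\bigr)^{1/2}du\le\int\min\bigl\{1,(E'T_k^4)^{1/2}u^{-2}\bigr\}\,du=4(E'T_k^4)^{1/4}.
\]
Applying Lemma~\ref{lem:basic}(iii) under $E'$ inside the double integral, and then Lemma~\ref{lem:basic}(ii), we get
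\[
|Ew_e\varphi(Z-w_e)|\le CV^{-1/2}N_{kl}^2\|T_k\|_4\|T_l\|_4\le CV^{-3/2}N_{kl}^2\sqrt{t_kt_l}.
\]
As $\sum_kt_k=2V$, the last term of \eqref{eq:stein} is at most $C\|M\|/\sqrt V$. This proves the first bound.

For the second we may assume $\rho d\ge2$ and $\rho^2n\ge12$, since $d_W(Z)\le2$ always. If row $i$ has $r_i$ observed entries, then $\sum_{k\ne l}N_{kl}=\sum_ir_i(r_i-1)\ge n\rho d(\rho d-1)$. So the average overlap is at least $n\rho^2/2$. Since $v(N)\ge c(N-3)_+^6$, Jensen's inequality gives
\begin{equation}\label{eq:dense}
V\ge c\rho^{12}n^6d^2 .
\end{equation}
It remains to use $N_*\le n$ and $\|M\|\le dn^2$.

(ii) Let $\sigma^2=EV$, so that $\sigma^2\ge cq_{\min}^{12}n^6d^2$. Conditioning on the mask and using (i),
\[
d_W(S/\sigma)\le C(n^3+dn^2)/\sigma+E|\sqrt V/\sigma-1| .
\]
Changing one indicator changes $V$ by at most $Cdn^5$, so $\Var V\le Cd^3n^{11}$ by the Efron--Stein inequality. The last term is thus at most $\sqrt{\Var V}/\sigma^2\le Cq_{\min}^{-12}(nd)^{-1/2}$, and $(nd)^{-1/2}\le1/n+1/d$.

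(iii) In both regimes $Z$ converges in law to $Y=\sum_j\beta_j(\xi_j^2-1)$, with independent standard normal $\xi_j$, $\beta_j\ge0$ and $\sum\beta_j^2=1/2$. For fixed $d$ this is Lemma~\ref{lem:basic}(iv), and $\sum\beta_j\le d$. For fixed $n$, apply the multivariate central limit theorem to
\[
2S/d=\sum_\mu\Bigl(d^{-1/2}\sum_kF_k(\mu)\Bigr)^2-\tr\kappa .
\]
The $\beta_j$ are then the eigenvalues of $\kappa/\sqrt{2v(n)}$, and $\sum\beta_j=3\binom n4/\sqrt{2v(n)}\le Cn$.

The number $Ee^{\mathrm iY}$ has modulus $\prod_j(1+4\beta_j^2)^{-1/4}\ge e^{-1/2}$ and argument $-\frac12\sum_j(2\beta_j-\arctan2\beta_j)$. In absolute value this argument lies between $c\sum\beta_j^3$ and $1$. Hence $|E\sin Y|\ge c\sum\beta_j^3\ge c/\sum\beta_j$, by the Cauchy--Schwarz inequality. Since the sine is bounded, odd and $1$-Lipschitz, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mar}]
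Now the mask is random and (E) is not assumed. Let $\sigma^2=EV$. The proof of \eqref{eq:dense}, with Jensen's inequality applied to the expectation as well, shows that $\sigma^2/(n^6d^2)$ is bounded away from zero. Changing one row changes $V$ by at most $Cd^2n^5$. So $\Var V\le Cd^4n^{11}$, and $V/\sigma^2\toP1$. It remains to verify \eqref{eq:mclt}.

Order the columns as in (S). Let $\cF_l$ be generated by the observed entries of columns $1,\dots,l$ and the indicators of columns $1,\dots,\min\{l+1,d\}$. Given $\cF_{l-1}$, the observed entries of column $l$ are i.i.d.\ and continuous. Hence $f_l(i,j)$ and $F_l(\mu)$ are martingale differences in $l$, and so is
\[
Y_l=\sum_{k<l}W_{kl}=\sum_\mu F_l(\mu)H_l(\mu),\qquad H_l(\mu)=\sum_{k<l}F_k(\mu).
\]
By \eqref{eq:burk}, $\|H_l(\mu)\|_4\le C\sqrt d$.

For the fourth moments we use the index count of \cite{CMR}. A product of four factors $F_l(\mu)$ has zero conditional mean unless each of its eight pairs meets another. The pairs then form at most four connected groups, and involve at most twelve rows. Thus $\sum_lEY_l^4\le Cn^{12}d^3=o(\sigma^4)$.

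Let $J_l(\mu,\nu)$ indicate that all rows of $\mu$ and $\nu$ belong to $A_l$. Then
\[
\Lambda:=\sum_lE(Y_l^2\mid\cF_{l-1})=\sum_{\mu,\nu}\kappa(\mu,\nu)\sum_lJ_l(\mu,\nu)H_l(\mu)H_l(\nu).
\]
There are $O(n^6)$ pairs $(\mu,\nu)$ with $\kappa\ne0$. For each, the inner sum has $L^2$ norm $O(d^2)$ and depends on at most six rows, so it is independent of all but $O(n^5)$ of the others. Hence $\Var\Lambda\le Cn^{11}d^4=o(\sigma^4)$.

As in Lemma~\ref{lem:basic}(i), $E(W_{kl}^2\mid\cF_{l-1})=v(N_{kl})$ for $k<l$. Therefore
\begin{equation}\label{eq:bias}
E\Lambda-\sigma^2=2\sum_l\sum_{\mu,\nu}\kappa(\mu,\nu)\,E\Bigl[J_l(\mu,\nu)\sum_{k<m<l}F_k(\mu)F_m(\nu)\Bigr].
\end{equation}
If $\zeta_k,\zeta_k'$ are martingale differences for $(\cF_k)$, bounded by one, then two uses of orthogonality give, for real $\alpha_{km}$,
\begin{equation}\label{eq:bessel}
E\Bigl(\sum_{k<m}\alpha_{km}\zeta_k\zeta'_m\Bigr)^2\le\sum_mE\Bigl(\sum_{k<m}\alpha_{km}\zeta_k\Bigr)^2\le\sum_{k<m}\alpha_{km}^2 .
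\end{equation}
So every expectation in \eqref{eq:bias} is at most $d$ in absolute value, and the pairs $(\mu,\nu)$ covering at most five rows contribute $O(n^5d^2)$.

If $\kappa(\mu,\nu)\ne0$ and six rows are covered, then $\mu=\{\{i,r\},\{j,s\}\}$ and $\nu=\{\{i,r'\},\{j,s'\}\}$. The triples of rows $(i,r,r')$ and $(j,s,s')$ are independent and identically distributed. The corresponding summand in \eqref{eq:bias} thus equals
\[
\frac19\sum_{k<m<l}\theta_{km}^2,\qquad\theta_{km}=E\bigl[R_{1l}R_{2l}R_{3l}f_k(1,2)f_m(1,3)\bigr],
\]
where $l$ is fixed. By \eqref{eq:bessel},
\[
\sum\theta_{km}^2=E\Bigl[R_{1l}R_{2l}R_{3l}\sum\theta_{km}f_k(1,2)f_m(1,3)\Bigr]\le\Bigl(\sum\theta_{km}^2\Bigr)^{1/2},
\]
so $\sum\theta_{km}^2\le1$. These pairs contribute $O(n^6d)$. We conclude that $E\Lambda-\sigma^2=O(n^5d^2+n^6d)=o(\sigma^2)$. Hence $\Lambda/\sigma^2\toP1$, which completes the proof.
\end{proof}

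\end{document}
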